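\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{One Equalizer per Two Cells: Lossless Active Battery Equalization With Strictly Increasing Voltage Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant-voltage models of active battery equalization imply that $n$ series cells need $n-1$ permanently wired two-port equalizers. We show that this bound fails when voltage depends on the state of charge (SOC). For bidirectional lossless equalizers and arbitrary continuous, strictly increasing voltage curves, the minimum number is exactly $\lceil n/2\rceil$. We also give a test for equalizability: the hypergraph of the system is connected, and the indicator vectors of its heads and tails span $\mathbb{R}^n$. The test is necessary for all such curves. It is sufficient for piecewise-linear curves, for a common polynomial curve, and for generic smooth curves. Suppose further that the capacities, voltages, and voltage slopes are each uniform within a fixed factor, and that the initial SOCs keep a fixed margin from their limits. Then $\lceil n/2\rceil$ current-limited equalizers remove an SOC spread $\delta$ in time $O(\sqrt{\delta/\kappa}+\delta/\kappa)$, independently of $n$, where $\kappa$ is the relative voltage slope. No system with at most $n-2$ equalizers has a better worst-case order. Under the same conditions, conversion errors up to a small multiple of $\kappa$, including losses, leave a residual spread at most quadratic in the error. Worst-case errors of a larger multiple of $\kappa$ restore the bound $n-1$.
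\end{abstract}

\begin{IEEEkeywords}
Active battery equalization, hypergraph, nonlinear controllability, number of equalizers, equalization time.
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$H_l,\ T_l,\ $}]
\item[$1_S$, $1_n$] Indicator vector of a cell set $S$, and all-ones vector.
\item[$C$, $P$] Incidence matrix and port matrix.
\item[$E_i$, $E$] Energy of cell $i$ and of the pack.
\item[$H_l$, $T_l$] Head and tail of equalizer $l$.
\item[$I_s$] External pack current.
\item[$n$, $n_e$] Numbers of cells and equalizers.
\item[$Q_i$, $q_i$] Capacity and charge of cell $i$.
\item[$T_e$] Worst-case minimum equalization time.
\item[$U_i$, $v_i$] Cell voltage as a function of SOC and of charge.
\item[$u_l$, $X_l$] Head current and vector field of equalizer $l$.
\item[$V_S$] Sum of the voltages of the cells in $S$.
\item[$x$, $\Delta(x)$] SOC vector and its spread.
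\item[$\Gamma$, $\mathcal X$] Sets of balanced and of admissible states.
\item[$\eta$] Bound on the relative conversion error.
\item[$\kappa$] Relative slope of the voltage curves.
\item[$\Lambda$, $\mu$] Nonuniformity factor and SOC margin.
\item[$\rho_l$] Conversion ratio of equalizer $l$.
\end{IEEEdescription}

\section{Introduction}
The cells of a series battery pack drift apart in state of charge (SOC), and the first cell to become full or empty limits the whole pack. Active equalization corrects this by moving energy between cells through power converters, called equalizers. Every equalizer adds switches, magnetic parts, and a controller. The first design questions are therefore how many equalizers a pack needs, where they may be placed, and how much speed is lost by using fewer.

These questions have mainly been studied with linear models. Preindl \emph{et al.} \cite{preindl} described balancing hardware by a constant topology matrix and computed the minimum time and energy by linear programming. This formulation remains the basis of recent predictive controllers \cite{vu}. Chen \emph{et al.} \cite{chen} analyzed the series-, layer-, and module-based structures. Ouyang \emph{et al.} \cite{ouyang} unified the common structures by treating each equalizer as a hyperedge with a head and a tail. They proved that the incidence matrix $C$ must have rank at least $n-1$, so that $n$ cells need $n-1$ equalizers unless a switching network changes the wiring.

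That bound is correct for the model of \cite{ouyang}, which neglects voltage differences between cells. It also holds for any other \emph{constant} ratios between the two currents of each equalizer. In a power-conserving converter, however, the current ratio is a ratio of voltages, and these voltages change with the SOCs. One equalizer can thus change the conversion ratio of another. We show that this effect, although numerically small, changes which structures can balance a pack.

The principle that cyclic inputs create new directions of motion is classical \cite{montgomery,brockett}. It was applied to switched electrical networks by Brockett and Wood \cite{wood} and by Leonard and Krishnaprasad \cite{leonard}. Lie brackets have also been used to study the internal states of a single battery cell \cite{abadie}. To our knowledge, the consequences for the number, placement, and speed of the equalizers of a pack have not been determined.

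This paper makes four contributions, all for permanently wired, bidirectional, two-port equalizers.
\begin{enumerate}
\item For lossless equalizers, a connectivity condition and a rank condition are proved necessary for equalization. They are also sufficient for piecewise-linear voltage curves, for a common polynomial curve, and for generic smooth curves (Theorem~\ref{th:test}). For piecewise-polynomial curves, a controllable pack current removes the need for connectivity (Theorem~\ref{th:load}).

\item For all capacities and all continuous, strictly increasing voltage curves, the minimum number of lossless equalizers for a pack at rest is exactly $\lceil n/2\rceil$. An explicit structure and a finite control sequence attain it (Theorem~\ref{th:number}).

\item Under uniform bounds on the cell parameters and a fixed initial SOC margin, the best worst-case equalization time is determined for every number of lossless equalizers, up to factors independent of $n$ (Theorem~\ref{th:time}).

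\item Under the same bounds, the saving survives conversion errors up to a small multiple of the relative voltage slope, at the price of a residual spread. It disappears under worst-case errors of a larger multiple (Theorem~\ref{th:loss}).
\end{enumerate}

Section~II describes the cells and equalizers, and Section~III develops the pack model. Section~IV states and proves the theorems. Examples and limitations are discussed in Section~V, and Section~VI concludes.

\section{Active Equalizers and Their Analysis}
\subsection{Cells and Equalizers}
Consider $n\ge2$ series cells. Cell $i$ has capacity $Q_i>0$, charge $q_i$, and SOC $x_i=q_i/Q_i$. The admissible states form the box $\mathcal X=\prod_i(0,Q_i)$. The spread of a state is $\Delta(x)=\max_ix_i-\min_ix_i$, and $\Gamma\subset\mathcal X$ is the set of states with zero spread.

\begin{ass}\label{as:cell}
The voltage of cell $i$ is $v_i(q_i)=U_i(x_i)$, where $U_i:[0,1]\to(0,\infty)$ is continuous and strictly increasing.
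\end{ass}

The curves may differ between cells. The stored energies and the voltage of a cell set $S$ are
\[
E_i(q_i)=\int_0^{q_i}v_i(y)\,dy,\quad E=\sum_iE_i,\quad V_S=\sum_{i\in S}v_i .
\]
Thus $\nabla E=v=[v_1,\dots,v_n]^\top$.

Following \cite{ouyang}, equalizer $l$ is a hyperedge $(H_l,T_l)$ made of two disjoint nonempty sets of cells, its head and its tail. Both are single cells for a cell-cell (CC) equalizer, and both are modules for a module-module (MM) equalizer. For a cell-pack-cell (CPC) or cell-module-cell equalizer, the head is one cell and the tail is the rest of its pack or module. Two equalizers \emph{overlap} if they share a cell. The hyperedges do not change in time.

\begin{ass}\label{as:eq}
Every equalizer is bidirectional and lossless, and stores no energy.
\end{ass}

These assumptions are in force throughout, except that Section~\ref{sec:loss} adds conversion errors.

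\subsection{Equalization Currents}
Let equalizer $l$ discharge each cell of $H_l$ with current $u_l$. By power balance, it charges each cell of $T_l$ with current $\rho_lu_l$, where
\begin{equation}\label{eq:rho}
\rho_l(q)=V_{H_l}(q)/V_{T_l}(q).
\end{equation}
This also covers nested ports. For example, a CPC equalizer drawing $I$ from cell $i$ returns $Iv_i/V$ to all cells, where $V$ is the pack voltage. The net currents have the ratio $v_i/(V-v_i)$, in agreement with \eqref{eq:rho}. Replacing $\rho_l$ by the constant $|H_l|/|T_l|$ gives the currents of \cite{ouyang}.

\section{Energy-Conserving Model for Active Battery Equalization Systems}
\subsection{Hypergraph-Based Pack Model}
Adding the currents of all equalizers gives
\begin{equation}\label{eq:model}
\dot q=-\sum_{l=1}^{n_e}u_lX_l(q)-I_s1_n,\qquad X_l=1_{H_l}-\rho_l1_{T_l}.
\end{equation}
The pack is at rest, $I_s=0$, except in Theorem~\ref{th:load}. Since $v^\top X_l=0$, the energy $E$ is then conserved. The system is \emph{equalizable} if every state in $\mathcal X$ can be steered to $\Gamma$ in finite time, by bounded measurable currents, without leaving $\mathcal X$.

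Up to scaling, the incidence matrix $C$ of \cite{ouyang} has one column $1_{H_l}/|H_l|-1_{T_l}/|T_l|$ per equalizer. Its role is taken here by the \emph{port matrix}, which has two:
\[
P=[\,1_{H_1},1_{T_1},\dots,1_{H_{n_e}},1_{T_{n_e}}\,]\in\mathbb R^{n\times2n_e}.
\]
The hypergraph is \emph{connected} if the cells cannot be split into two nonempty sets so that each hyperedge lies within one of them. In that case every cell belongs to an equalizer, and any two equalizers are joined by a chain of overlaps.

\subsection{Motion Under One Equalizer}
\begin{lemma}\label{le:stroke}
The integral curve of $X_l$ through $p\in\mathcal X$ is
\begin{equation}\label{eq:flow}
\Phi_l^s(p)=p+s1_{H_l}-\beta_l(s)1_{T_l},
\end{equation}
where $\beta_l$, which depends on $p$, is increasing and strictly convex with $\beta_l(0)=0$. Suppose that $p'=p+a1_{H_l}-b1_{T_l}\in\mathcal X$ and $E(p')=E(p)$. Then equalizer $l$ alone, with a constant current such that $\int u_l\,dt=-a$, steers $p$ to $p'$. Every charge changes monotonically on the way.
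\end{lemma}
\begin{IEEEproof}
The motion stays in the plane through $p$ spanned by $1_{H_l}$ and $1_{T_l}$, and it conserves $E$. Since $E$ is strictly increasing in every charge, $\beta_l(s)$ is the unique root $\beta$ of
\[
E(p+s1_{H_l}-\beta1_{T_l})=E(p).
\]
The implicit function theorem gives $\beta_l'=\rho_l>0$. As $s$ grows, $V_{H_l}$ rises and $V_{T_l}$ falls, so $\beta_l'$ is strictly increasing. For $s$ between $0$ and $a$, the root exists and lies between $0$ and $b$, by the intermediate value theorem. The curve therefore stays in $\mathcal X$ and reaches $p'$ at $s=a$.
\end{IEEEproof}

We call such a motion a \emph{stroke}. Equalizers that do not overlap can make their strokes simultaneously.

\subsection{Virtual Equalizers}
Where the voltage curves are smooth, define
\[
G=\mathrm{diag}(v_1',\dots,v_n'),\qquad \Theta_{lk}=X_l^\top GX_k .
\]
We write $DX$ for the Jacobian of a vector field and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket.

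\begin{lemma}\label{le:bracket}
Where the voltage curves are smooth,
\begin{align}
[X_l,X_k]&=\Theta_{lk}\Big(\frac{1_{T_l}}{V_{T_l}}-\frac{1_{T_k}}{V_{T_k}}\Big),\label{eq:bracket}\\
[1_n,X_l]&=-(1_n^\top GX_l)\,\frac{1_{T_l}}{V_{T_l}}.\label{eq:bracket0}
\end{align}
\end{lemma}
\begin{IEEEproof}
Differentiating \eqref{eq:rho} gives $\nabla\rho_l=GX_l/V_{T_l}$. Hence, for any vector $w$,
\begin{equation}\label{eq:jac}
DX_l\,w=-(w^\top GX_l)\,1_{T_l}/V_{T_l}.
\end{equation}
Both identities follow.
\end{IEEEproof}

\begin{rem}
The vector in parentheses in \eqref{eq:bracket} is the current pattern of a lossless converter between the two tails. Thus, when $\Theta_{lk}\ne0$, cycling two equalizers emulates a third that is not installed. A spanning tree of overlaps adds $n_e-1$ virtual equalizers to the $n_e$ real ones. The count $2n_e-1\ge n-1$ then suggests $n_e\ge n/2$. In a constant-voltage model, $G=0$ and the virtual equalizers vanish.
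\end{rem}

\section{Equalization Performance Analysis Based on the Energy-Conserving Model}
\subsection{The Structures That Achieve Equalization}
The factor $\Theta_{lk}$ can vanish even for overlapping equalizers. We first show that it cannot remain zero for either of the following classes of curves.
\begin{itemize}
\item[(P)] Each $U_i$ consists of finitely many polynomial pieces. All pieces of all curves have the same degree, and their leading coefficients have the same sign.
\item[(G)] $U_i=\tilde U_i+\pi_i$, where $\tilde U_i\in C^\infty[0,1]$ are arbitrary given functions and $\pi_i$ are polynomials of degree at most $n+1$. The coefficient vector of $\pi=(\pi_1,\dots,\pi_n)$ lies outside a Lebesgue null set, which is constructed below and depends only on the $\tilde U_i$ and $Q_i$.
\end{itemize}
Assumption~\ref{as:cell} is required in both cases. Class (P) contains all strictly increasing lookup tables with linear interpolation, with a different table for each cell. It also contains every pack whose cells share one polynomial curve. The capacities are arbitrary. A state is \emph{regular} if no cell is at a breakpoint of its curve. In class (G), every state is regular.

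\begin{lemma}\label{le:nondeg}
Assume (P) or (G). If equalizers $l\ne k$ overlap and $q^0$ is regular, then there are arbitrarily small $s,t$ such that $\Theta_{lk}(\Phi_k^t\Phi_l^s(q^0))\ne0$.
\end{lemma}
\begin{IEEEproof}
\emph{Class (P).} Put $\Psi(s,t)=\Phi_k^t\Phi_l^s(q^0)$ and suppose that $\Theta_{lk}(\Psi)=0$ for all small $s,t$. By \eqref{eq:jac}, $DX_l\,X_k=DX_k\,X_l=0$ at these points. So $X_l(\Psi)$ does not depend on $t$, and it solves the linear equation $\partial_tY=DX_k(\Psi)Y$. The vector $\partial_s\Psi$ solves the same equation and has the same value at $t=0$. Hence $\partial_s\Psi$ does not depend on $t$, and
\[
\Psi(s,t)=q^0+s1_{H_l}-\beta_l(s)1_{T_l}+\zeta(t),
\]
where $\zeta(t)=t1_{H_k}-\beta_k(t)1_{T_k}$.

Near $q^0$, each $E_i$ is a polynomial of the same degree $N\ge2$. The leading coefficients $g_i$ have the same sign. Write $g(S)=\sum_{i\in S}g_i$, and let $\langle\zeta\rangle_S=\sum_{i\in S}g_i\zeta_i/g(S)$, which is a mean with positive weights. Using these polynomials for the $E_i$, define
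\[
F_t(y,z)=E\big(q^0+\zeta(t)+y1_{H_l}+z1_{T_l}\big)-E(q^0).
\]
The leading homogeneous part of $F_t$ is $g(H_l)y^N+g(T_l)z^N$. The difference $F_t-F_0$ has degree at most $N-1$, and its part of degree $N-1$ is
\begin{equation}\label{eq:sub}
Ng(H_l)\langle\zeta(t)\rangle_{H_l}y^{N-1}+Ng(T_l)\langle\zeta(t)\rangle_{T_l}z^{N-1}.
\end{equation}

Energy conservation shows that $F_t$ and $F_0$ both vanish on the arc $(s,-\beta_l(s))$. By B\'ezout's theorem, two polynomials in two variables with infinitely many common zeros have a common nonconstant factor $f$. The leading homogeneous part of $f$ divides that of $F_0$. It therefore has a complex zero $(1,\omega)$ with
\begin{equation}\label{eq:omega}
\omega^N=-g(H_l)/g(T_l)<0 .
\end{equation}
Since $f$ divides $F_t-F_0$, the form \eqref{eq:sub} also vanishes at $(1,\omega)$. Multiplying by $\omega$ and using \eqref{eq:omega}, we obtain
\begin{equation}\label{eq:means}
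\omega\,\langle\zeta\rangle_{H_l}=\langle\zeta\rangle_{T_l}\qquad\text{for }\zeta=\zeta(t).
\end{equation}

There are only $N$ possible values of $\omega$, so one of them serves two distinct nonzero values of $t$. As $\beta_k$ is strictly convex with $\beta_k(0)=0$, the two vectors $\zeta(t)$ span the same plane as $1_{H_k}$ and $1_{T_k}$. By linearity, the equality in \eqref{eq:means} holds for $\zeta=1_{H_k\cup T_k}$. For this vector both means are nonnegative, and at least one is positive because the equalizers overlap. Since $\omega\ne0$, it follows that $\omega$ is real and positive. This contradicts \eqref{eq:omega}.

\emph{Class (G).} We use a standard transversality argument. Let $i$ be a shared cell. On the open set of pairs $(q,\pi)$ for which all voltages at $q$ are positive, consider
\[
\theta_j=(X_l\cdot\nabla)^j\,\Theta_{lk},\qquad j=0,\dots,n .
\]
By induction, $\theta_j$ equals $X_{l,i}^{j+1}X_{k,i}\,v_i^{(j+1)}(q_i)$ plus terms that contain derivatives of $v_i$ only up to order $j$. Here $X_{l,i}$ is the $i$-th entry of $X_l$, and $X_{l,i}X_{k,i}\neq0$. By varying $\pi_i$, we can change the derivatives of $v_i$ at $q_i$ of orders $1,\dots,n+1$ independently, while keeping $v_i(q_i)$ fixed. The corresponding Jacobian of $(\theta_0,\dots,\theta_n)$ is triangular and invertible.

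The common zero set of the $\theta_j$ is thus empty or a submanifold of codimension $n+1$. Since $q$ has only $n$ coordinates, the projection of this set to the space of $\pi$ has measure zero. The null set in (G) is the union of these projections over the finitely many possible pairs of overlapping hyperedges. Outside it, some derivative of $s\mapsto\Theta_{lk}(\Phi_l^s(q^0))$ of order $0,\dots,n$ is nonzero at $s=0$, which proves the claim.
\end{IEEEproof}

\begin{theorem}\label{th:test}
Under Assumptions~\ref{as:cell} and~\ref{as:eq}, an equalizable system satisfies
\begin{equation}\label{eq:test}
\text{the hypergraph is connected and }\rank P=n .
\end{equation}
If the curves belong to class (P) or (G), then \eqref{eq:test} is also sufficient. In that case, any state of $\mathcal X$ can be steered to any other state of $\mathcal X$ with the same energy.
\end{theorem}
\begin{IEEEproof}
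\emph{Necessity.} If the hypergraph splits into two parts, each part conserves its own energy. Start with SOC $1/3$ in one part and $2/3$ in the other. A common final SOC would have to equal both values, which is impossible.

Now let the hypergraph be connected, and suppose that $P^\top\xi=0$ with $\xi\ne0$. A cell with $\xi_i\ne0$ belongs to a head or tail over which $\xi$ sums to zero, so $\xi$ has entries of both signs. The conserved quantity $\xi^\top q$ therefore takes both signs on $\mathcal X$. At the balanced state with SOC $c>0$ it equals $c\sum_i\xi_iQ_i$, so it cannot take both signs on $\Gamma$. Hence some states cannot be balanced.

\emph{Sufficiency.} Fix a nonempty level set $\Sigma$ of $E$ in $\mathcal X$. In the coordinates $E_1,\dots,E_n$, it is a hyperplane section of a box, so it is connected. It meets $\Gamma$ by the intermediate value theorem. Call two states equivalent if finitely many strokes join them. Strokes are reversible, so this partitions $\Sigma$ into classes. It suffices to show that every class is open in $\Sigma$.

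Every cell is moved by some equalizer. Short strokes therefore take the cells off their breakpoints one at a time, and each class contains a regular state. Apply Lemma~\ref{le:nondeg} to the overlapping pairs in turn, with moves small enough to preserve regularity and the nonzero values already obtained. The class then contains a regular state $\bar q$ at which $\Theta_{lk}\ne0$ for all overlapping pairs.

At $\bar q$, let $\xi$ be orthogonal to all $X_l$ and all $[X_l,X_k]$, and put $\alpha_l=\xi^\top1_{T_l}/V_{T_l}$. The equation $\xi^\top X_l=0$ gives $\xi^\top1_{H_l}=\alpha_lV_{H_l}$. By \eqref{eq:bracket}, $\alpha_l=\alpha_k$ whenever $l$ and $k$ overlap. Connectivity gives a common value $\alpha$. Thus $P^\top(\xi-\alpha v)=0$, and the rank condition gives $\xi=\alpha v$. The fields and their brackets consequently span $v^\perp$, the tangent space of $\Sigma$.

The Chow--Rashevskii theorem \cite[Ch.~2]{montgomery} states that if smooth vector fields and their iterated brackets span the tangent space at a point, then their forward and backward flows reach a neighborhood of that point. So the class contains a neighborhood of $\bar q$ in $\Sigma$. For any other state $q$ in the class, a composition of flows takes $q$ to $\bar q$. Since the fields are locally Lipschitz, this composition is defined and continuous near $q$. The class therefore also contains a neighborhood of $q$ in $\Sigma$.
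\end{IEEEproof}

\begin{rem}
The condition $\rank C=n-1$ of \cite{ouyang} implies \eqref{eq:test}. Indeed, the range of $C$ is then $1_n^\perp$. This excludes a splitting of the hypergraph, and the range of $P$ contains both $1_n^\perp$ and a vector with nonzero sum. For classes (P) and (G), the linear condition is thus sufficient. Theorem~\ref{th:number} shows that it is not necessary.
\end{rem}

\begin{rem}\label{re:exp}
Sufficiency needs some restriction on the curves. Take four identical cells with $U_i(x)=e^x$, and the hyperedges $(\{1\},\{2\})$ and $(\{1,2,3\},\{4\})$. Condition \eqref{eq:test} holds. However, both equalizers conserve $(v_1+v_2)/v_3$, which equals $2$ on $\Gamma$.
\end{rem}

A charger and a load can supply the coupling that overlaps otherwise provide.

\begin{theorem}\label{th:load}
Under Assumptions~\ref{as:cell} and~\ref{as:eq}, let $I_s$ be an additional control of either sign. Let each $U_i$ consist of finitely many polynomial pieces, of any degrees. Then the system is equalizable if and only if $\rank[P,1_n]=n$. The minimum number of equalizers is $\lfloor n/2\rfloor$, and it is attained by the disjoint CC equalizers $(\{2j-1\},\{2j\})$, $1\le j\le\lfloor n/2\rfloor$.
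\end{theorem}
\begin{IEEEproof}
A nonzero $\xi$ orthogonal to the columns of $[P,1_n]$ has entries of both signs, and $\xi^\top q$ is conserved. Necessity follows as in Theorem~\ref{th:test}.

For sufficiency, use $I_s$ to reach a regular state $q^0$. Fix $l$, and suppose that $1_n^\top GX_l=0$ at $\Phi_l^s(q^0)+t1_n$ for all small $s,t$. Then $\rho_l$ does not depend on $t$ at these points, so it equals $\beta_l'(s)$. The derivative of the energy with respect to $s$ is $V_{H_l}-\beta_l'(s)V_{T_l}=0$. Therefore
\[
F_H(t+s)+F_T(t-\beta_l(s))
\]
does not depend on $s$, where $F_H(y)=\sum_{i\in H_l}E_i(q_i^0+y)$ and $F_T$ is the same sum over $T_l$. Near zero, both are strictly convex polynomials. Let $N\ge2$ be the larger degree, and let $a_H,a_T$ be their coefficients of degree $N$, which are not both zero. The coefficient of $t^{N-1}$ above is a constant plus $N(a_Hs-a_T\beta_l(s))$. It depends on $s$, since $\beta_l$ is strictly convex. This is a contradiction.

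Treating the equalizers in turn, we reach a regular state at which every $1_n^\top GX_l$ is nonzero. By \eqref{eq:bracket0}, the fields and their brackets there span the range of $[P,1_n]$, which is $\mathbb R^n$. As before, every reachability class is open. Since $\mathcal X$ is connected, it is a single class. Finally, the rank condition requires $2n_e+1\ge n$, and the stated CC equalizers satisfy it.
\end{IEEEproof}

\subsection{The Smallest Sufficient Number of Equalizers}
We return to $I_s=0$ and construct a structure that works for all curves. Put $h=\lfloor n/2\rfloor$, $H=\{1,\dots,h\}$, and $T=\{h+1,\dots,n\}$. The \emph{folded ladder} consists of the MM equalizer $(H,T)$ and the CC equalizers
\[
(\{i\},\{n+1-i\}),\qquad 1\le i\le\lceil n/2\rceil-1,
\]
which we call rungs. It has $\lceil n/2\rceil$ equalizers. The rungs do not overlap, and every cell outside $\{h,h+1\}$ lies on one.

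Choose the units of charge and voltage so that $\min_iQ_i=\min_iU_i(0)=1$, and choose $\Lambda$ with
\begin{equation}\label{eq:Lambda}
1\le Q_i\le\Lambda,\qquad 1\le U_i\le\Lambda .
\end{equation}
Since $|H|\le|T|$, all conversion ratios of the ladder are at most $\Lambda$. For $0<A\le1/2$, define
\[
m(A)=\min_i\min_{0\le y\le Q_i-2A}\int_0^A\big[v_i(y+A+t)-v_i(y+t)\big]dt .
\]
Assumption~\ref{as:cell} and compactness give $m(A)>0$.

The next lemma reaches a nearby target exactly. Its proof needs only one scalar equation per equalizer, and its constants do not involve $n$.

\begin{lemma}\label{le:cycle}
Let $0<A\le1/2$ and $d>0$ satisfy
\begin{equation}\label{eq:Ad}
\Lambda d\le A,\qquad 4\Lambda d\le m(A).
\end{equation}
Suppose that the cube $\{p:\|p-q\|_\infty\le4\Lambda A\}$ lies in $\mathcal X$, that $\|q'-q\|_\infty\le d$, and that $E(q')=E(q)$. Then the folded ladder steers $q$ to $q'$ within this cube in four strokes: rungs, MM, rungs, MM. The currents satisfy $\int\max_l|u_l|\,dt\le9A$.
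\end{lemma}
\begin{IEEEproof}
We first fix the two MM strokes. Raising every charge in $H$ by $2A$ adds an energy between $2A|H|$ and $2\Lambda A|H|$. Lowering every charge in $T$ by $B$ removes an energy between $B|T|$ and $\Lambda B|T|$. As $|H|\le|T|\le2|H|$, there is $B\in[A/\Lambda,2\Lambda A]$ such that
\[
r=q'+2A1_H-B1_T\quad\text{satisfies}\quad E(r)=E(q').
\]
Put $w=q'-q$, and define
\[
a=2A+w_h,\qquad b=B-w_{h+1},\qquad z=a1_H-b1_T .
\]
By \eqref{eq:Ad}, $A\le a\le3A$ and $0\le b\le3\Lambda A$. The vector
\begin{equation}\label{eq:mismatch}
r-(q+z)=w-w_h1_H-w_{h+1}1_T
\end{equation}
vanishes at cells $h$ and $h+1$, and its entries are at most $2d$ in magnitude.

Next consider one rung, with cells $i\in H$ and $j\in T$, and write $W=E_i+E_j$. For $|s|\le A$, a stroke takes its charges to $(q_i+s,\,q_j-\beta(s))$ without changing $W$. Here $\beta$ is increasing and $|\beta(s)|\le\Lambda A$. A subsequent shift by $z$ changes $W$ by
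\[
f(s)=\int_0^av_i(q_i+s+y)\,dy-\int_0^bv_j(q_j-\beta(s)-y)\,dy .
\]
The second integral is nonincreasing in $s$. Since $a\ge A$, the first integral gives
\[
f(A)-f(0)\ge m(A),\qquad f(0)-f(-A)\ge m(A).
\]
On the other hand, \eqref{eq:mismatch} and \eqref{eq:Ad} give
\begin{align*}
|W(r)-W(q)-f(0)|&=|W(r)-W(q+z)|\\
&\le4\Lambda d\le m(A).
\end{align*}
Hence there is $s_i\in[-A,A]$ with
\begin{equation}\label{eq:scalar}
f(s_i)=W(r)-W(q).
\end{equation}

Let $p$ be the state reached from $q$ when every rung makes its stroke $s_i$. By \eqref{eq:scalar}, the states $p+z$ and $r$ have the same energy on each rung. By \eqref{eq:mismatch}, they coincide on the cells that lie on no rung. Consequently,
\[
E(p+z)=E(r)=E(q')=E(q)=E(p).
\]
In particular, the prescribed shift $z$ conserves energy at $p$, so the MM equalizer can realize it. By Lemma~\ref{le:stroke}, each arrow in
\[
q\xrightarrow{\ \text{rungs}\ }p\xrightarrow{\ \text{MM}\ }p+z\xrightarrow{\ \text{rungs}\ }r\xrightarrow{\ \text{MM}\ }q'
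\]
is a stroke. All five states lie in the cube, and by monotonicity so does the trajectory. The head charges change by at most $A$, $3A$, $A+2d\le3A$, and $2A$ in the four strokes. We use constant currents and let all rungs finish together, which gives the bound $9A$.
\end{IEEEproof}

The intermediate targets are chosen as follows. Given $x$ and $0<\sigma\le\Delta(x)$, let
\begin{equation}\label{eq:target}
x'=x+\frac{\sigma}{\Delta(x)}(c1_n-x),
\end{equation}
where $c\in[\min_ix_i,\max_ix_i]$ is such that $E(q')=E(q)$. Such a $c$ exists, because $x'\le x$ at the lower endpoint and $x'\ge x$ at the upper one. The entries of $x'$ lie in $[\min_ix_i,\max_ix_i]$, and
\begin{equation}\label{eq:progress}
\Delta(x')=\Delta(x)-\sigma,\qquad\|q'-q\|_\infty\le\Lambda\sigma .
\end{equation}

\begin{theorem}\label{th:number}
Under Assumptions~\ref{as:cell} and~\ref{as:eq}, for any $n\ge2$ and any capacities, the minimum number of equalizers in an equalizable system with $I_s=0$ is $\lceil n/2\rceil$. The folded ladder attains it with finitely many strokes.
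\end{theorem}
\begin{IEEEproof}
The necessity part of Theorem~\ref{th:test} gives $2n_e\ge\rank P=n$.

Conversely, any initial SOC vector lies in $[\mu,1-\mu]^n$ for some $\mu>0$. Choose $0<A<\mu/(4\Lambda)$, and then $d>0$ satisfying \eqref{eq:Ad}. Apply Lemma~\ref{le:cycle} repeatedly, with the target \eqref{eq:target} and $\sigma=\min\{\Delta(x),d/\Lambda\}$. Every cycle starts in $[\mu,1-\mu]^n$, so the required cube lies in $\mathcal X$. By \eqref{eq:progress}, the spread is zero after finitely many cycles.
\end{IEEEproof}

\begin{rem}
The control laws considered in \cite{ouyang} turn an equalizer off when its head and tail have the same average SOC. If $n_e\le n-2$, these $n_e$ linear equations have unbalanced solutions, at which every such law stalls. To use fewer than $n-1$ equalizers, a controller must at times deliberately unbalance the two sides of an equalizer.
\end{rem}

\subsection{Equalization Time Versus Number of Equalizers}
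To compare structures, we limit the total current that the equalizers may apply to any cell. Taking the limit as the unit of current, we require
\begin{equation}\label{eq:budget}
\sum_l|u_l|\,|X_{l,i}(q)|\le1,\qquad i=1,\dots,n .
\end{equation}

\begin{ass}\label{as:slope}
The bounds \eqref{eq:Lambda} hold, and there is $\kappa>0$ such that all difference quotients of all $U_i$ lie in $[\kappa,\Lambda\kappa]$.
\end{ass}

Note that this forces $\kappa<\Lambda$. Fix $\mu\in(0,1/2)$ and $0<\delta\le1-2\mu$. For a given structure, let $T_e(\delta)$ be the supremum, over $x(0)\in[\mu,1-\mu]^n$ with $\Delta(x(0))\le\delta$, of the infimal time to reach $\Gamma$ under \eqref{eq:budget}. Define
\[
\tau(\delta)=\sqrt{\delta/\kappa}+\delta/\kappa,\qquad A_0=\mu/(40\Lambda^3).
\]
The positive constants $K_1,\dots,K_4$ below depend only on $\Lambda$ and $\mu$. In particular, they do not depend on $n$, $\kappa$, or $\delta$.

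\begin{algorithm}[t]
\caption{Equalization with the folded ladder}\label{alg}
\begin{enumerate}
\item Measure $x$. Stop if $\Delta(x)\le\epsilon$, the given tolerance.
\item Set $A=\min\{A_0,\sqrt{4\Lambda^3\Delta(x)/\kappa}\}$ and $\sigma=\kappa A^2/(4\Lambda^3)$.
\item Compute the target \eqref{eq:target}, and the four strokes of Lemma~\ref{le:cycle} with $d=\Lambda\sigma$.
\item Apply each stroke with constant currents such that $\max_l|u_l|=1/(2\Lambda)$. Return to Step 1).
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:time}
Under Assumptions~\ref{as:cell}--\ref{as:slope} and the limit \eqref{eq:budget}, the following hold.
\begin{enumerate}
\item The folded ladder has $T_e(\delta)\le K_1\tau(\delta)$. Algorithm~\ref{alg} with $\epsilon=0$ meets this bound.
\item Every structure with $n_e\le n-2$ has $T_e(\delta)\ge\tau(\delta)/(7\Lambda^3)$.
\item Every structure has $T_e(\delta)\ge\delta/2$. CPC equalizers on $n-1$ of the cells give $T_e(\delta)\le4\Lambda^2\delta$.
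\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) In Algorithm~\ref{alg}, $\sigma\le\Delta(x)$. The difference quotients of $v_i$ are at least $\kappa/\Lambda$, so $m(A)\ge\kappa A^2/\Lambda=4\Lambda d$. Also, $\Lambda d=\kappa A^2/(4\Lambda)\le A$ and $4\Lambda A<\mu/2$. Thus Lemma~\ref{le:cycle} applies at every unbalanced $x\in[\mu/2,1-\mu/2]^n$. Each cell belongs to at most one active equalizer, so the left side of \eqref{eq:budget} is at most $1/2$. A cycle lasts at most $18\Lambda A$.

Every cycle starts in $[\mu,1-\mu]^n$. A cycle with $A=A_0$ lowers the spread by $\sigma_0=\kappa A_0^2/(4\Lambda^3)$, so there are at most $\delta/\sigma_0$ such cycles. A cycle with $A<A_0$ has $\sigma=\Delta(x)$ and ends the process. The total time is at most
\begin{equation}\label{eq:upper}
\frac{72\Lambda^4}{A_0}\,\frac{\delta}{\kappa}+36\Lambda^{5/2}\sqrt{\frac{\delta}{\kappa}} .
\end{equation}

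2) Let $q^\circ$ be the state with all SOCs equal to $1/2$, and put $\rho_l^\circ=\rho_l(q^\circ)$. Since $n_e+1<n$, there is $\xi\ne0$ orthogonal to $q^\circ$ and to every $X_l(q^\circ)$. It has entries of both signs, and $\xi^\top q=0$ on $\Gamma$. Start from
\begin{equation}\label{eq:bad}
x_i(0)=\tfrac12+\tfrac\delta2\sgn\xi_i .
\end{equation}
This state has spread $\delta$, and $\xi^\top q(0)=\frac\delta2\sum_i|\xi_i|Q_i\ge\frac\delta2\|\xi\|_1$.

Put $y=\|x-\frac121_n\|_\infty\le\frac12$. Each voltage is within a factor $1+\Lambda\kappa y$ of its value at $q^\circ$. Therefore
\begin{equation}\label{eq:ratio}
\Big|\frac{\rho_l^\circ}{\rho_l(q)}-1\Big|\le(1+\Lambda\kappa y)^2-1\le3\Lambda^3\kappa y .
\end{equation}
Moreover, $\xi^\top X_l(q)=(\rho_l^\circ-\rho_l)\,\xi^\top1_{T_l}$. With \eqref{eq:budget}, this gives
\[
|\xi^\top\dot q|\le3\Lambda^3\kappa y\sum_l|u_l|\rho_l\sum_{i\in T_l}|\xi_i|\le3\Lambda^3\kappa y\,\|\xi\|_1 .
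\]
Suppose that $\Gamma$ is reached at time $t_f$. Each SOC changes at a rate of at most $1$, so $t_f\ge\delta/2$ and $y\le\delta/2+t_f\le2t_f$ up to that time. Integration yields
\[
\delta/2\le3\Lambda^3\kappa\,t_f\min\{1/2,\,2t_f\}.
\]
Hence $\delta/\kappa\le3\Lambda^3t_f$ and $\sqrt{\delta/\kappa}\le4\Lambda^3t_f$. Adding these proves 2).

3) The lower bound follows from the same bound on the SOC rates. For the upper bound, move $(E_1,\dots,E_n)$ at constant speed along the segment to the balanced state of equal energy, in time $t_f=4\Lambda^2\delta$. Each $E_i$ changes by at most $\Lambda^2\delta$. So $w=\dot q$ satisfies $v^\top w=0$ and $\|w\|_\infty\le1/4$.

Let $V$ be the pack voltage. The field of the CPC equalizer on cell $l$ is a positive multiple of $Y_l=1_{\{l\}}-(v_l/V)1_n$. Since $v^\top w=0$, we have $w=\sum_{l<n}(w_l-w_n)Y_l$. Finally, $\sum_l|Y_{l,i}|\le2$, so the left side of \eqref{eq:budget} is at most $4\|w\|_\infty\le1$.
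\end{IEEEproof}

\begin{rem}
For $n\ge4$, Theorems~\ref{th:number} and~\ref{th:time} give the best worst-case time over all structures with $n_e$ equalizers:
\[
\begin{cases}
\infty,& n_e<\lceil n/2\rceil,\\
\text{of order }\sqrt{\delta/\kappa}+\delta/\kappa,&\lceil n/2\rceil\le n_e\le n-2,\\
\text{of order }\delta,& n_e\ge n-1 .
\end{cases}
\]
The middle expression diverges as $\kappa\to0$, which recovers the bound of \cite{ouyang} in the limit of flat curves. For a fixed smooth system, a square-root cost of motion along brackets is familiar from the ball-box theorem \cite{montgomery}. The estimates here are global and uniform in the pack size and the slope.
\end{rem}

\subsection{Effect of Losses and Conversion Errors}\label{sec:loss}
Replace the model by
\begin{equation}\label{eq:lossy}
\dot q=-\sum_lu_l\big[1_{H_l}-(1+\eta_l(t))\rho_l(q)1_{T_l}\big],\quad|\eta_l(t)|\le\eta,
\end{equation}
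where the errors $\eta_l$ are measurable and unknown to the controller. A converter of efficiency $\alpha$ has $1+\eta_l=\alpha$ or $1/\alpha$, depending on the direction of the power. Small resistive voltage drops also enter as errors of this form.

\begin{theorem}\label{th:loss}
Consider \eqref{eq:lossy} under Assumptions~\ref{as:cell} and~\ref{as:slope}, with $x(0)\in[\mu,1-\mu]^n$ and $\Delta(x(0))\le\delta$. There are constants $K_2,K_3,K_4$ for which the following hold.
\begin{enumerate}
\item Let $\eta\le K_2\kappa$, $\epsilon>0$, and $\epsilon\ge K_3\eta^2/\kappa$. Then Algorithm~\ref{alg} brings the folded ladder to $\Delta(x)\le\epsilon$ within time $K_4\tau(\delta)$. The state stays in $\mathcal X$, no cell current exceeds $1$, and the pack energy changes by at most $K_4n\eta\tau(\delta)$.
\item Let $\eta\ge\frac32\Lambda^3\kappa$ and $n_e\le n-2$. Then for every structure there are such an initial state and state-dependent errors with $|\eta_l|\le\eta$ for which $\Delta(x(t))\ge\delta$ at all times, under every control.
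\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Put $M=288\Lambda^4/\mu$, $K_2=A_0/M$, and $K_3=M^2$. Then $\eta<1$, so the cell currents are at most $2\Lambda\max_l|u_l|\le1$. Whenever the algorithm starts a cycle, the hypotheses on $\eta$ and $\epsilon$ give
\begin{equation}\label{eq:Abig}
A\ge M\eta/\kappa .
\end{equation}

Consider a cycle starting in $[\mu/2,1-\mu/2]^n$. Each charge moves by at most $18\Lambda A<\mu/2$, so the state stays in $\mathcal X$. Let $\hat q$ be the planned trajectory, which has the same head currents and no errors. In the maximum norm, each $\ln V_S$ is Lipschitz in $q$ with constant $\Lambda\kappa$. Since $\rho_l\le\Lambda$ and $\kappa<\Lambda$, each $\rho_l$ is Lipschitz with constant $2\Lambda^3$. Hence
\[
\|\dot q-\dot{\hat q}\|_\infty\le\max_l|u_l|\,\big(2\Lambda^3\|q-\hat q\|_\infty+\Lambda\eta\big).
\]
By Gr\"onwall's inequality and \eqref{eq:Abig}, the cycle misses its target by at most
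\[
9\Lambda\eta A\,e^{18\Lambda^3A}\le18\Lambda\eta A\le\mu\sigma/4
\]
in each charge, and therefore in each SOC.

The spread thus falls by at least $\sigma-\mu\sigma/2\ge3\sigma/4$. The largest SOC rises, and the smallest falls, by at most $\mu\sigma/4$. The values of $\sigma$ over the completed cycles sum to at most $4\delta/3$, so each extreme moves outward by at most $\mu/3$ in total. By induction, every cycle starts in $[\mu/2,1-\mu/2]^n$.

There are at most $4\delta/(3\sigma_0)$ cycles with $A=A_0$. A cycle with $A<A_0$ has $\sigma=\Delta(x)$. It divides the spread by at least four, and hence divides $A$ by at least two. The algorithm therefore stops, and the total time is at most twice \eqref{eq:upper}. Finally, the active heads are disjoint, so $|\dot E|=|\sum_lu_l\eta_lV_{H_l}|\le n\eta$.

2) Take $\xi$ as in the proof of Theorem~\ref{th:time} and the initial state \eqref{eq:bad}. Let $\eta_l=\rho_l^\circ/\rho_l(q)-1$, which is admissible by \eqref{eq:ratio}. The fields in \eqref{eq:lossy} become $X_l(q^\circ)$, so $\xi^\top q$ is conserved. If $c$ is the midpoint of the largest and smallest SOC at time $t$, then
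\begin{align*}
\frac\delta2\sum_i|\xi_i|Q_i&=\sum_i\xi_iQ_i\,(x_i(t)-c)\\
&\le\frac{\Delta(x(t))}2\sum_i|\xi_i|Q_i .
\end{align*}
This proves the claim.
\end{IEEEproof}

\begin{rem}
Part 2) concerns worst-case errors of either sign. It does not exclude balancing by deliberately dissipating energy in converters with known losses.
\end{rem}

\section{Results and Discussion}
\subsection{Four Cells Balanced by Two Equalizers}
Take four cells of equal capacity $Q$ with $U_i(x)=(3.2+x)$~V. The folded ladder has the rung $(\{1\},\{4\})$ and the MM equalizer $(\{1,2\},\{3,4\})$. In the constant-voltage model, $x_1+x_4-x_2-x_3$ is conserved. The initial state of Table~\ref{tab:cycle} has the value $5.09\%$ and could never be balanced in that model.

In \eqref{eq:model}, one cycle balances it. Each row can be checked with Lemma~\ref{le:stroke}: up to rounding, $\sum_i(3.2+x_i)^2=54.76$ throughout, and the cells of each active head or tail move by equal amounts. The strokes were chosen directly and are much larger than the conservative value $A_0$.

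\begin{table}[t]
\caption{SOCs in percent during one four-stroke cycle}
\label{tab:cycle}
\centering
\begin{tabular}{l|cccc}
\hline
 & $x_1$ & $x_2$ & $x_3$ & $x_4$\\
\hline
Initial state & 50.00 & 50.00 & 47.45 & 52.54\\
After stroke 1 (rung) & 20.00 & 50.00 & 47.45 & 80.10\\
After stroke 2 (MM) & 50.00 & 80.00 & 17.34 & 50.00\\
After stroke 3 (rung) & 80.00 & 80.00 & 17.34 & 17.34\\
After stroke 4 (MM) & 50.00 & 50.00 & 50.00 & 50.00\\
\hline
\end{tabular}
\end{table}

The example also shows the cost. In units of $Q\times1$~V, the cycle passes an energy of $6.75$ through the converters. A direct equalizer between cells $3$ and $4$ would pass $0.094$, and bleeding all cells down to the lowest would dissipate $0.377$. As a first-order estimate, the cycle wastes less than bleeding if the converters lose less than about $5\%$ of the energy they process.

\subsection{Comparison of Structures}
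Table~\ref{tab:test} applies Theorems~\ref{th:test} and~\ref{th:load} to the ladder and to structures obtained from those in \cite{ouyang}. Only the first row passes the linear test. The other five rows show three different outcomes, which the rank of $C$ does not distinguish.

\begin{table*}[t]
\caption{Equalizability for $n=8$, lossless equalizers, and strictly increasing piecewise-linear voltage curves}
\label{tab:test}
\centering
\begin{tabular}{l|cccc|cc}
\hline
Structure & $n_e$ & $\rank C$ & $\rank P$ & Connected & At rest & With controlled $I_s$\\
\hline
Series-based CC & 7 & 7 & 8 & Yes & Yes & Yes\\
Folded ladder & 4 & 4 & 8 & Yes & Yes & Yes\\
Layer-based CC without its middle layer & 5 & 5 & 8 & Yes & Yes & Yes\\
Layer-based CC, first layer only & 4 & 4 & 8 & No & No & Yes\\
Two-module CPC without its MM equalizer & 8 & 6 & 8 & No & No & Yes\\
CPC without two equalizers & 6 & 6 & 7 & Yes & No & No\\
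\hline
\end{tabular}
\end{table*}

Fewer equalizers need not mean a slower pack. In the series-based CC structure, start with SOC $(1+\delta)/2$ on $H$ and $(1-\delta)/2$ on $T$. An energy of at least $h\delta/2$ must cross the middle equalizer, whose power is at most $\Lambda$ under \eqref{eq:budget}. Hence $T_e(\delta)\ge h\delta/(2\Lambda)$. For fixed $\Lambda,\mu,\kappa,\delta$ and sufficiently large $n$, the ladder is faster in the worst case with about half as many equalizers.

\subsection{Limitations}
The saving concerns the number of converters and does not imply a smaller total power rating. The MM equalizer of the ladder works at about half the pack voltage, as does the top equalizer of the layer-based structure. The rungs join electrically distant cells. The cycles add charge throughput, and the method is poorly suited to cells with nearly flat voltage curves. The constants in Theorems~\ref{th:time} and~\ref{th:loss} have not been optimized, and no hardware experiment is reported. Finally, we have not classified all exceptional curves, such as the one in Remark~\ref{re:exp}, for which \eqref{eq:test} is insufficient. Theorem~\ref{th:number} holds for those curves as well.

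\section{Conclusions}
With strictly increasing voltage curves and lossless, bidirectional, permanently wired two-port equalizers, $\lceil n/2\rceil$ equalizers are necessary and sufficient to balance $n$ cells at rest. For piecewise-linear, common polynomial, and generic smooth curves, the structures that work are exactly the connected hypergraphs whose port matrix has rank $n$. Under uniform bounds on the cell parameters, the number $n-1$ retains a different meaning. It is the threshold for an equalization time proportional to the imbalance, and it remains necessary under worst-case conversion errors that are large relative to the voltage slope. Natural next steps are to design cycles that minimize losses and aging, and to test them on packs with steep voltage curves.

\end{document}
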